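\documentclass[reqno]{amsart}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mud}{\mu_{\mathrm{disk}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Partial linear eigenvalue statistics by conditioning]{Partial linear eigenvalue statistics of iid matrices by conditioning on the spectrum}
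\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider an $n\times n$ matrix with iid entries of mean zero, unit variance, and finite moments of all orders. O'Rourke and Williams \cite{OW} found the limit law of a linear eigenvalue statistic from which $K$ randomly chosen terms are deleted, for $K=O(n^{1/4-\eps})$ and under a convergence hypothesis on the full statistic. They use a local circular law and rigidity of the Ginibre ensemble to match the eigenvalues with deterministic points.

We give a short proof in which the only random matrix theorem quoted is the ordinary circular law. After a change of normalization, the proof also covers every $K$ with $\min\{K,n-K\}\to\infty$. The test function need only have polynomial growth and be continuous at almost every point of the unit disk. A separate concentration bound shows that the sum of the deleted terms requires no hypothesis on the full statistic when $K=o(\sqrt n/\log n)$ and the test function is also Lipschitz near the disk.
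\end{abstract}

\maketitle

\section{Introduction}

Let $X_n$ be an $n\times n$ random matrix, and let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $M_n:=X_n/\sqrt n$, repeated according to algebraic multiplicity and listed in any measurable order. Write
\[ \mu_n:=\frac1n\sum_{i=1}^n\delta_{\lambda_i}. \]
For independent and identically distributed (iid) entries of mean zero and variance one, the circular law says that almost surely $\mu_n$ converges weakly to the uniform distribution $\mud$ on the unit disk. In this generality the law is due to Tao and Vu \cite{TVcirc,TVESD}; its history is told in \cite{BC}.

Fluctuations around the circular law are measured by the centered linear statistics
\[ S_n[f]:=\sum_{i=1}^n f(\lambda_i)-\E\sum_{i=1}^n f(\lambda_i). \]
Under suitable conditions on $f$ and on the entries, these have Gaussian limits without normalization \cite{RS,RV,CES,CES2}. Deleting even one randomly chosen term can change the limit, as Johansson \cite[Remark 2.1]{J} noticed for unitary matrices. O'Rourke and Soshnikov \cite{OS} studied such \emph{partial} linear statistics for Wigner and sample covariance matrices, and O'Rourke and Williams \cite{OW} did so for iid matrices. For the related model in which points are deleted independently, see \cite{BD,L}.

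The purpose of this paper is to simplify the proof of the main results of \cite{OW}. Both \cite{OS} and \cite{OW} first replace the deleted eigenvalues by deterministic locations, in order to make them independent of $S_n[f]$. In \cite{OW} this step uses the local circular law of \cite{AEK}, a matching with the spectrum of a Ginibre matrix, and the rigidity estimates of \cite{MM}. We know of no other proof of those results.

The replacement turns out to be unnecessary. Given the matrix, $S_n[f]$ is a constant and the deleted terms are a simple random sample from $f(\lambda_1),\ldots,f(\lambda_n)$. Once the sample sum is centered at its \emph{conditional} mean, its limit law can be read from the circular law, with no rate of convergence. The cost of this change of centering is exactly $\frac Kn S_n[f]$, where $K$ is the sample size.

\subsection{The model and notation}

We work with the ensemble of \cite{OW}.

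\begin{definition}[iid matrix]
We call $X_n=(x_{ij})_{1\le i,j\le n}$ an \emph{iid matrix} with \emph{atom variable} $\xi$ if the $x_{ij}$, $i,j\ge1$, are independent and distributed as the complex random variable $\xi$.
\end{definition}

\begin{assumption}\label{assump}
The atom variable satisfies $\E\xi=0$, $\E|\xi|^2=1$, and $\E|\xi|^p<\infty$ for every $p\ge1$.
\end{assumption}

\begin{definition}[Admissible functions]
A Borel function $f:\C\to\C$ has a \emph{polynomial tail} if $|f(z)|\le C(1+|z|^m)$ on $\C$ for some $C,m>0$. It is \emph{admissible} if it is also continuous at $\mud$-almost every point.
\end{definition}

All limits are taken as $n\to\infty$. Both $A\ll B$ and $A=O(B)$ mean that $|A|\le CB$ for large $n$, where $C$ may depend on the law of $\xi$ and on other fixed data such as $f$. We put $[n]:=\{1,\ldots,n\}$ and $e(x):=\exp(\sqrt{-1}\,x)$, and write $d^2z$ for Lebesgue measure on $\C$ and $\|\cdot\|_F$ for the Frobenius norm. The variables $U,U_1,U_2,\ldots$ are iid with law $\mud$.

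\subsection{Partial linear eigenvalue statistics}

Let $I_n$ be a uniformly random subset of $[n]$ of size $K_n$, independent of $X_n$. The partial statistic and the removed sum are
\begin{align*}
P_n[f]&:=\sum_{i\in[n]\setminus I_n}f(\lambda_i)-\E\sum_{i\in[n]\setminus I_n}f(\lambda_i),\\
R_n[f]&:=\sum_{i\in I_n}f(\lambda_i)-\E\sum_{i\in I_n}f(\lambda_i).
\end{align*}
These expectations are finite in our setting, by Lemma \ref{lem:moments}. Following \cite{OS}, we normalize by the square root of
\[ v_n:=K_n(1-K_n/n), \]
which tends to infinity exactly when $\min\{K_n,n-K_n\}$ does.

\begin{theorem}[Removing a fixed number of eigenvalues]\label{thm:fixed}
Let $X_n$ be an iid matrix satisfying Assumption \ref{assump}, let $f$ be admissible, and let $K_n=K\ge1$ be fixed. Then
\begin{equation}\label{eq:fixedR}
R_n[f]\longrightarrow\sum_{i=1}^K\bigl[f(U_i)-\E f(U_i)\bigr]
\end{equation}
in distribution. If moreover $S_n[f]$ converges in distribution to $\mathcal S$, then
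\begin{equation}\label{eq:fixedP}
P_n[f]\longrightarrow\mathcal S-\sum_{i=1}^K\bigl[f(U_i)-\E f(U_i)\bigr]
\end{equation}
in distribution, with $\mathcal S$ independent of $(U_1,\ldots,U_K)$.
\end{theorem}

\begin{theorem}[Removing a growing number of eigenvalues]\label{thm:growing}
Let $X_n$ be an iid matrix satisfying Assumption \ref{assump}, let $f$ be admissible, and let $\min\{K_n,n-K_n\}\to\infty$. If $S_n[f]/\sqrt{v_n}\to0$ in probability, then
\[ \frac{P_n[f]}{\sqrt{v_n}}\longrightarrow\mathcal N
\qquad\text{and}\qquad
\frac{R_n[f]}{\sqrt{v_n}}\longrightarrow\mathcal N \]
in distribution, where $(\Re\mathcal N,\Im\mathcal N)$ is the centered Gaussian vector with the covariance matrix of $(\Re f(U),\Im f(U))$. For the second limit, it is enough that $\frac{K_n}{n}S_n[f]/\sqrt{v_n}\to0$ in probability.
\end{theorem}

These statements contain Theorems 1.5 and 1.6 of \cite{OW}, numbered as in the arXiv version. There $f$ has a polynomial tail and is Lipschitz near the closed unit disk, so it is admissible, and $K_n=O(n^{1/4-\eps})$, so $v_n/K_n\to1$. O'Rourke and Williams expected that their bound on $K_n$ could be relaxed. Theorem \ref{thm:growing} reaches the range obtained for Hermitian matrices in \cite{OS}.

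\begin{remark}
Some form of the circular law is unavoidable. For $K=1$ and $f(z)=z$, the variable $R_n[f]$ is a uniformly chosen eigenvalue, because $\E\tr X_n=0$. In that case \eqref{eq:fixedR} says that $\E\mu_n\to\mud$ weakly.
\end{remark}

The hypotheses on $S_n[f]$ in both theorems hold whenever $S_n[f]$ converges in distribution. It is known to converge to a centered Gaussian variable in each of the cases below, by \cite[Theorem 1.1]{RV} in the first and by \cite[Theorem 2.2]{CES} and \cite[Theorem 2.2]{CES2} in the second. Thus the examples given in \cite{OW} extend to the larger range of $K_n$.

\begin{corollary}
Let $X_n$ be an iid matrix satisfying Assumption \ref{assump}, and let $f:\C\to\R$. Suppose that either
\begin{itemize}
\item $\xi$ is standard complex normal, and $f$ has a polynomial tail and is $C^1$ near the closed unit disk; or
\item $\xi$ is real or satisfies $\E\xi^2=0$, and $f$ is a continuous, compactly supported function in the Sobolev space $H^{2+\delta}(\C)$ for some $\delta>0$.
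\end{itemize}
Then the conclusions of Theorem \ref{thm:fixed} hold for fixed $K$, with $\mathcal S$ centered Gaussian, and those of Theorem \ref{thm:growing} hold whenever $\min\{K_n,n-K_n\}\to\infty$.
\end{corollary}

\subsection{Concentration of the full statistic}

Remark 1.7 of \cite{OW} adds that, in the setting of that paper, the limits for $R_n[f]$ need no hypothesis on $S_n[f]$. For fixed $K$ this is already part of Theorem \ref{thm:fixed}. For growing $K_n$ it is contained in the next result.

\begin{theorem}[Concentration bound]\label{thm:conc}
Let $X_n$ be an iid matrix satisfying Assumption \ref{assump}. If $f$ has a polynomial tail and is Lipschitz in a neighborhood of the closed unit disk, then
\begin{equation}\label{eq:conc}
\E|S_n[f]|\ll n^{3/4}\sqrt{\log n}.
\end{equation}
Consequently, $R_n[f]/\sqrt{K_n}\to\mathcal N$ in distribution whenever $K_n\to\infty$ and $K_n=o(\sqrt n/\log n)$.
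\end{theorem}

The bound \eqref{eq:conc} is crude, and its only merit is that no local law is needed. Local laws lead to stronger information, such as the Wasserstein bound obtained as a by-product in \cite[Theorem 1.10]{OW} and the sharper rates of Jalowy \cite{Jal}. We neither use nor reprove those bounds.

\subsection{Overview and outline}

Section \ref{sec:main} is the whole proof of Theorems \ref{thm:fixed} and \ref{thm:growing}. Section \ref{sec:conc} and Appendix \ref{sec:app} serve only Theorem \ref{thm:conc}. They quote one more random matrix result, the least singular value bound from the proof of the circular law in \cite{TVcirc}.

\section{Proof of Theorems \ref{thm:fixed} and \ref{thm:growing}}\label{sec:main}

\subsection{Tools}

We use the circular law \cite[Theorem 1.2]{TVcirc} in the following form: under Assumption \ref{assump}, almost surely $\mu_n\to\mud$ weakly. A standard moment count extends it to admissible functions.

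\begin{lemma}\label{lem:moments}
Under Assumption \ref{assump}, every admissible function $h$ satisfies $\sup_n\E\int|h|\,d\mu_n<\infty$ and $\int h\,d\mu_n\to\E h(U)$ in $L^1$.
\end{lemma}

\begin{proof}
Fix an integer $p\ge1$. Schur's inequality for the matrix $M_n^p$ gives $\sum_i|\lambda_i|^{2p}\le\|M_n^p\|_F^2$, so
\[ \E\int|z|^{2p}\,d\mu_n\le\frac1{n^{p+1}}\sum\E\bigl[x_{i_0i_1}\cdots x_{i_{p-1}i_p}\,\overline{x_{j_0j_1}\cdots x_{j_{p-1}j_p}}\bigr], \]
where the sum is over pairs of walks in $[n]$ with $i_0=j_0$ and $i_p=j_p$. Each term has modulus at most $\E|\xi|^{2p}$, and it vanishes if some entry occurs exactly once. For a nonzero term the two walks therefore form a connected graph with at most $p$ edges, and hence at most $p+1$ vertices. There are at most $(p+1)^{2p}n^{p+1}$ such pairs. Thus $\E\int|z|^{2p}\,d\mu_n$ is bounded in $n$, which proves the first claim.

For the second, we may take $h$ real. Let $h_t:=\max\{-t,\min\{h,t\}\}$, where $t>\sup_{|z|\le1}|h(z)|$. This function is bounded and $\mud$-almost everywhere continuous. The circular law gives $\int h_t\,d\mu_n\to\E h(U)$ almost surely, and so in $L^1$. Since $|h-h_t|\le h^2/t$, the first claim applied to $h^2$ shows that $\E\int|h-h_t|\,d\mu_n=O(1/t)$ uniformly in $n$. Let $t\to\infty$.
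\end{proof}

The second tool is classical and involves no matrices. The comparison with independent draws in \eqref{eq:replace} also appears in \cite{OS,OW}. The estimate \eqref{eq:clt} is a form of the central limit theorem of Erd\H{o}s and R\'enyi \cite{ER}, which we prove by H\'ajek's coupling \cite{H}.

\begin{lemma}\label{lem:sample}
Let $a_1,\ldots,a_n$ be real numbers with sum zero, and put $\sigma^2:=\frac1n\sum_i a_i^2$ and $\rho:=\frac1n\sum_i|a_i|^3$. Let $I$ be a uniformly random subset of $[n]$ of size $K$, where $1\le K<n$. With $T:=\sum_{i\in I}a_i$ and $v:=K(1-K/n)$,
\begin{align}
\Bigl|\E e(T)-\Bigl(\frac1n\sum_{i=1}^ne(a_i)\Bigr)^K\Bigr|&\le\frac{K^2}{n},\label{eq:replace}\\
\bigl|\E e(T/\sqrt v)-\exp(-\sigma^2/2)\bigr|&\le\frac{\sigma}{v^{1/4}}+\frac{\rho}{v^{1/2}}.\label{eq:clt}
\end{align}
\end{lemma}

\begin{proof}
Among $K$ independent uniform draws from $[n]$, a repetition has probability at most $K^2/(2n)$. Given that there is none, the draws form a uniform subset of size $K$. This proves \eqref{eq:replace}.

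For \eqref{eq:clt}, let $V_1,\ldots,V_n$ be iid uniform on $[0,1]$, and realize $I$ as the set of indices of the $K$ smallest values. Put
\[ p:=K/n,\qquad B:=\{i:V_i\le p\},\qquad T':=\sum_{i\in B}a_i. \]
One of the sets $I,B$ contains the other. By symmetry, given $|B|$, their symmetric difference is a uniform subset of size $d:=\bigl||B|-K\bigr|$. As $\sum_{i\ne j}a_ia_j=-n\sigma^2$,
\[ \E\bigl[(T-T')^2\bigm||B|\bigr]=d\sigma^2-\frac{d(d-1)}{n-1}\sigma^2\le d\sigma^2. \]
The variable $|B|$ has mean $K$ and variance $v$, so $\E d\le\sqrt v$. Hence replacing $T$ by $T'$ changes $\E e(T/\sqrt v)$ by at most $\E|T-T'|/\sqrt v\le\sigma v^{-1/4}$.

Now $T'/\sqrt v$ is the sum of the independent centered variables $\zeta_i:=(\mathbf 1_{\{V_i\le p\}}-p)a_i/\sqrt v$. Since $v=np(1-p)$, they satisfy $\sum_i\E\zeta_i^2=\sigma^2$ and $\sum_i\E|\zeta_i|^3\le\rho/\sqrt v$. Taylor's formula and $(\E\zeta_i^2)^{3/2}\le\E|\zeta_i|^3$ give
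\[ \bigl|\E e(\zeta_i)-\exp(-\E\zeta_i^2/2)\bigr|\le\E|\zeta_i|^3. \]
We conclude with the inequality $|\prod z_i-\prod w_i|\le\sum|z_i-w_i|$, valid when all $|z_i|,|w_i|\le1$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:fixed} and \ref{thm:growing}}

We condition on the population being sampled, as is customary for permutation tests (see, e.g., \cite{Ho}).

The characteristic function of a complex variable $Z$ is $w\mapsto\E e(\Re(\bar wZ))$. Our statistics are real-linear in $f$, and replacing $f$ by $\Re(\bar wf)$ and $\mathcal S$ by $\Re(\bar w\mathcal S)$ preserves the hypotheses. It therefore suffices to take $f$ real and to prove that the characteristic functions converge at the point $1$. We drop $f$ from the notation $S_n,P_n,R_n$.

Set
\[ m_n:=\int f\,d\mu_n,\qquad a_i:=f(\lambda_i)-m_n,\qquad T_n:=\sum_{i\in I_n}a_i. \]
Because $\E\sum_{i\in I_n}f(\lambda_i)=K_n\E m_n$ and $S_n=n(m_n-\E m_n)$, we have the exact identities
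\begin{equation}\label{eq:identity}
R_n=T_n+\frac{K_n}{n}S_n,\qquad P_n=S_n-T_n-\frac{K_n}{n}S_n.
\end{equation}
Given $X_n$, the $a_i$ are fixed numbers with sum zero and $I_n$ is still uniform. So Lemma \ref{lem:sample} applies to $T_n$ conditionally on $X_n$.

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
By \eqref{eq:replace}, and Lemma \ref{lem:moments} for $f$ and $e(f)$,
\begin{align*}
\E[e(T_n)\mid X_n]&=\Bigl(e(-m_n)\int e(f)\,d\mu_n\Bigr)^K+O(1/n)\\
&\longrightarrow\varphi:=\bigl(\E e(f(U)-\E f(U))\bigr)^K
\end{align*}
in probability, and hence in $L^1$ by boundedness. Lemma \ref{lem:moments} also gives $S_n/n=m_n-\E m_n\to0$ in $L^1$. Thus $\E e(R_n)\to\varphi$ by \eqref{eq:identity}, which proves \eqref{eq:fixedR}. Since $S_n$ is a function of $X_n$,
\[ \E e(P_n)=\E\bigl[e(S_n)\,\E[e(-T_n)\mid X_n]\bigr]+o(1)=\bar\varphi\,\E e(S_n)+o(1). \]
If $S_n\to\mathcal S$ in distribution, this tends to $\bar\varphi\,\E e(\mathcal S)$, which proves \eqref{eq:fixedP}.
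\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:growing}]
Let $\sigma_n^2:=\frac1n\sum_ia_i^2$ and $\rho_n:=\frac1n\sum_i|a_i|^3$, so that
\[ \sigma_n^2=\int f^2\,d\mu_n-m_n^2,\qquad \sigma_n^3\le\rho_n\le8\int|f|^3\,d\mu_n. \]
By Lemma \ref{lem:moments}, $\sigma_n^2\to\var f(U)$ in probability, while $\E\sigma_n$ and $\E\rho_n$ stay bounded. Applying \eqref{eq:clt} given $X_n$ and taking expectations, we obtain
\[ \E e(\pm T_n/\sqrt{v_n})=\E\exp(-\sigma_n^2/2)+O(v_n^{-1/4})\longrightarrow\exp\bigl(-\tfrac12\var f(U)\bigr). \]
After division by $\sqrt{v_n}$, the multiples of $S_n$ in \eqref{eq:identity} tend to zero in probability by hypothesis. Both limits follow, and the one for $R_n$ uses only $\frac{K_n}nS_n/\sqrt{v_n}\to0$.
\end{proof}

\section{Proof of Theorem \ref{thm:conc}}\label{sec:conc}

Assumption \ref{assump} remains in force. We split $f$ into a compactly supported Lipschitz part and a part vanishing near the disk. The first is handled by the following lemma, proved in Appendix \ref{sec:app}.

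\begin{lemma}\label{lem:smooth}
Fix a disk $D\subset\C$. Uniformly over smooth $g:\C\to\C$ supported in $D$,
\[ \E|S_n[g]|\ll\|\Delta g\|_\infty\sqrt n\log n. \]
\end{lemma}

For the second part we count outliers. The second moment computation below is from \cite[Lemma 3.1]{BCG}, where it is traced to \cite{BZ}. For its combination with Jensen's formula, see also \cite{MR}.

\begin{lemma}\label{lem:outliers}
For fixed $\eta>0$, the number $N_\eta:=|\{i:|\lambda_i|>1+\eta\}|$ satisfies $\E N_\eta\ll1$.
\end{lemma}

\begin{proof}
Expand
\[ q(z):=\det(1-zM_n)=\sum_{J\subset[n]}\Bigl(\frac{-z}{\sqrt n}\Bigr)^{|J|}\sum_{\tau}\sgn(\tau)\prod_{j\in J}x_{j\tau(j)}, \]
where $\tau$ runs over the permutations of $J$. Distinct pairs $(J,\tau)$ use distinct sets of entries, so the products are orthonormal in $L^2$. For $|z|<1$ this gives
\[ \E|q(z)|^2=\sum_{k=0}^n\binom nk\frac{k!}{n^k}|z|^{2k}\le\frac1{1-|z|^2}. \]
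With $r:=(1+\eta)^{-1/2}$, Jensen's formula yields
\[ N_\eta\log(1+\eta)\le2\sum_{i=1}^n\log\max\{1,r|\lambda_i|\}=\frac1{2\pi}\int_0^{2\pi}\log|q(re(\theta))|^2\,d\theta. \]
Use $\log x\le x$ and take expectations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conc}]
Choose $\eta>0$ so that $f$ is Lipschitz on $\{|z|\le1+3\eta\}$. Let $\chi:\C\to[0,1]$ be smooth, equal to $1$ for $|z|\le1+\eta$ and to $0$ for $|z|\ge1+2\eta$, and put $g:=\chi f$. By the Cauchy--Schwarz inequality and Lemmas \ref{lem:outliers} and \ref{lem:moments},
\[ \E|S_n[f-g]|\le2\,\E\sum_{i:\,|\lambda_i|>1+\eta}|f(\lambda_i)|\le2\Bigl(\E N_\eta\cdot\E\sum_{i=1}^n|f(\lambda_i)|^2\Bigr)^{1/2}\ll\sqrt n. \]

The function $g$ is Lipschitz on $\C$. Its convolution $g_\delta$ with a standard mollifier at scale $\delta\le1$ is supported in a fixed disk, with $\|g-g_\delta\|_\infty\ll\delta$ and $\|\Delta g_\delta\|_\infty\ll\delta^{-1}$. By Lemma \ref{lem:smooth},
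\[ \E|S_n[g]|\ll n\delta+\delta^{-1}\sqrt n\log n. \]
The choice $\delta=n^{-1/4}\sqrt{\log n}$ proves \eqref{eq:conc}.

Finally, let $K_n\to\infty$ with $K_n=o(\sqrt n/\log n)$. Then $v_n/K_n\to1$ and
\[ \frac{K_n}{n\sqrt{v_n}}\,\E|S_n[f]|\ll\frac{\sqrt{K_n\log n}}{n^{1/4}}\longrightarrow0, \]
so the last sentence of Theorem \ref{thm:growing} applies.
\end{proof}

\appendix

\section{Concentration of the log-determinant}\label{sec:app}

Write $s_1(A)\ge\cdots\ge s_n(A)$ for the singular values of an $n\times n$ matrix $A$. We quote a special case of \cite[Theorem 2.1]{TVcirc}.

\begin{theorem}[Tao and Vu]\label{thm:lsv}
Let $X_n$ be an iid matrix whose atom variable has finite nonzero variance. There are constants $B,C>0$ such that
\[ \Prob\bigl(s_n(X_n+A)\le n^{-B}\bigr)\le Cn^{-2} \]
for every deterministic $n\times n$ matrix $A$ with $s_1(A)\le n$.
\end{theorem}

The proof of Lemma \ref{lem:smooth} combines this bound with Girko's Hermitization \cite{Girko} and the usual concentration argument for matrices with independent rows \cite[Lemma 4.18]{BC}. Truncating the logarithm to obtain concentration of a determinant is also a known device; see \cite{CV}.

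\subsection{Proof of Lemma \ref{lem:smooth}}

Let
\[ L(z):=\log|\det(M_n-z)|=\sum_{i=1}^n\log|\lambda_i-z|=\sum_{i=1}^n\log s_i(M_n-z). \]
Since $\int_D\log^2|\lambda-z|\,d^2z\ll1+|\lambda|^2$ for all $\lambda\in\C$, the Cauchy--Schwarz inequality and Lemma \ref{lem:moments} give
\begin{equation}\label{eq:L2}
\int_D\E L(z)^2\,d^2z\ll n^2.
\end{equation}
By Green's formula and Fubini's theorem,
\[ S_n[g]=\frac1{2\pi}\int_D\Delta g(z)\,\bigl(L(z)-\E L(z)\bigr)\,d^2z. \]
So it suffices to show that $\int_D\E|L-\E L|\,d^2z\ll\sqrt n\log n$.

Put $b:=B+2$. Moving each singular value to the nearest point of $[n^{-b},n^b]$ turns $L(z)$ into
\[ \widetilde L(z):=-bn\log n+\int_{n^{-b}}^{n^b}\bigl|\{i:s_i(M_n-z)>t\}\bigr|\,\frac{dt}t. \]
Uniformly for $z\in D$, we have $\Prob(L(z)\ne\widetilde L(z))\ll n^{-2}$. Indeed, the smallest singular value is controlled by Theorem \ref{thm:lsv} with $A=-\sqrt n\,z$, and the largest by Markov's inequality, since $\E\|M_n-z\|_F^2=n(1+|z|^2)$. From \eqref{eq:L2}, the bound $|\widetilde L|\le bn\log n$, and the Cauchy--Schwarz inequality, it follows that
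\[ \int_D\E|L-\widetilde L|\,d^2z\ll n^{-1}\cdot n\log n=\log n. \]

Changing one row of $X_n$ is a perturbation of rank at most one. By Weyl's inequalities, it changes the count in the definition of $\widetilde L(z)$ by at most one for every $t$, and so changes $\widetilde L(z)$ by at most $2b\log n$. The rows are independent, so the Efron--Stein inequality gives $\var\widetilde L(z)\le2b^2n\log^2n$. Therefore
\[ \int_D\E|L-\E L|\,d^2z\le\int_D\Bigl(\sqrt{\var\widetilde L}+2\,\E|L-\widetilde L|\Bigr)d^2z\ll\sqrt n\log n, \]
as required. \qed

\end{document}
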